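# NECESSARY AND SUFFICIENT CONDITIONS FOR GAUSSIAN LIMITS OF THE M-SPACING ENTROPY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe all densities $p$ with finite entropy for which the $m$-spacing estimator, with fixed $m$ and the usual constant correction, is asymptotically normal about the entropy at the rate $\sqrt n$. This happens if and only if $\log p(X)$ is square integrable and an explicit modulus $J(t)$ of the quantile function is $o(\sqrt t)$. The normalized quadratic risk tends to the limit variance if and only if, in addition, $\log(1+|X|)$ is square integrable. No nondecreasing choice $m=o(n)$ gives a root-$n$ Gaussian limit about the entropy for any other density. For every such choice, the two logarithmic moments alone give a central limit theorem about the mean.

## 1. Introduction

Let $\mathbf X^n=(X_1,\dots,X_n)$ be an i.i.d. sample from a density $p$ on the real line, with distribution function $F$ and order statistics $X_{(1)}<\dots<X_{(n)}$. A classical estimator of the entropy $H(p)=-\mathbf E\log p(X_1)$ is

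$$\widehat H_m(\mathbf X^n)=\frac1n\sum_{i=1}^{n-m}\log\frac{n[X_{(i+m)}-X_{(i)}]}{m};$$

see [6, 5, 20]. With $\Psi$ the digamma function, put

$$Z_n=\sqrt n\,\big[\widehat H_m(\mathbf X^n)-H(p)-\Psi(m)+\log m\big],$$

$$\sigma^2(p)=\operatorname{Var}\log p(X_1),\qquad \Sigma^2(m)=(2m^2-2m+1)\Psi'(m)-2m+1 .$$

We ask for which densities

$$Z_n\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2(p)+\Sigma^2(m)\big),\tag{1}$$

$$\mathbf EZ_n^2\to\sigma^2(p)+\Sigma^2(m)<\infty .\tag{2}$$

Hall [12, 13] and van Es [11] obtained Gaussian limits for densities bounded away from zero on a compact support. Their work includes the case $m\to\infty$, where the variance reduces to the efficiency bound $\sigma^2(p)$ of Levit [14]. Shao and Hahn [17] considered general densities for $m=1$; see the comments on their argument in [1, Section 3.1]. For centering at the mean, Baryshnikov, Penrose and Yukich [1, Corollary 3.1] proved the following result, which we shall need only for step densities.

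**Theorem 1** ([1]). *Let $m$ be fixed and let $p$ be a density on $[0,1]$ bounded away from zero and infinity. Then $n\operatorname{Var}\widehat H_m\to\sigma^2(p)+\Sigma^2(m)$, and $\sqrt n(\widehat H_m-\mathbf E\widehat H_m)$ converges in law to a centered Gaussian variable with this variance.*

The work closest to ours is that of El Haje Hussein and Golubev [10, Theorem 4], who established (1) and (2) for fixed $m$ and for densities that may vanish or have unbounded support. They require $p$ to be twice differentiable on a set of large probability with boundedly many components. They also impose an integral condition on $p'/p$ and $p''/p$, and assume that $\mathbf E|X_1-X_2|^{\pm\varepsilon}$ and $\mathbf Ep^{\pm\varepsilon}(X_1)$ are finite. Results on root-$n$ estimation by nearest neighbours [19, 7, 2] likewise give sufficient conditions involving smoothness and power moments.

Our aim is to find conditions that are both necessary and sufficient. In [10] the remainder is expanded by Taylor's formula. We instead split the estimator so that the part depending on the regularity of $p$ is nonnegative.

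Let $Q(u)=\inf\{x:F(x)\ge u\}$. We may take $X_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Put

$$g(u)=-\log p(Q(u)),\qquad \rho(u)=\log(1+|Q(u)|).$$

For an interval $I=[u,v]\subset(0,1)$ write $|I|=v-u$ and $Q[I]=Q(v)-Q(u)$, and let $f_I$ be the average of a function $f$ over $I$.

For almost every $u$, the monotone function $Q$ is differentiable at $u$, and $F'(Q(u))=p(Q(u))\in(0,\infty)$. Since $F(Q(u))=u$, we get $Q'=e^g$ a.e. Hence $Q[I]\ge\int_Ie^g$. Suppose that the entropy is finite, that is, $g\in L^1$. Then Jensen's inequality gives

$$\delta(I):=\log\frac{Q[I]}{|I|}-g_I\ \ge 0.\tag{3}$$

The number $\delta(I)$ is the Kullback–Leibler divergence of the law of $X_1$, conditioned on $[Q(u),Q(v)]$, from the uniform law on that interval.

Call the intervals $I_i=[U_{(i)},U_{(i+m)}]$, $1\le i\le n-m$, *cells*, and set

$$S_n=\sum_i\log Q[I_i],\quad S_n^0=\sum_i\log|I_i|,\quad L_n=\sum_i g_{I_i},\quad R_n=\sum_i\delta(I_i),\quad G_n=\sum_{i=1}^ng(U_i).$$

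Then $n\widehat H_m=S_n+(n-m)\log(n/m)$ and $S_n=S^0_n+L_n+R_n$. We have $\mathbf E\log|I_i|=\Psi(m)-\Psi(n+1)$ and $|\Psi(x)-\log x|\le1/x$. Therefore

$$Z_n=N_n+\frac{L_n-G_n}{\sqrt n}+\frac{R_n}{\sqrt n}+O\Big(\frac1{\sqrt n}\Big),\qquad N_n=\frac{S_n^0-\mathbf ES_n^0+G_n-nH(p)}{\sqrt n},\tag{4}$$

where the $O$-term is nonrandom and uniform in $m$.

The term $N_n$ produces the Gaussian limit. The term $R_n$ is nonnegative, and its size turns out to be governed, from above and from below, by

$$J(t)=\int_0^{1-t}\delta([u,u+t])\,du,\qquad 0<t<1 .$$

This leads to three conditions:

- **(A1)** $\mathbf E\log^2p(X_1)<\infty$;
- **(A2)** $J(t)=o(\sqrt t)$ as $t\to0$;
- **(A3)** $\mathbf E\log^2(1+|X_1|)<\infty$.

Our main result is Theorem 4. For fixed $m$ and any density with finite entropy, it shows that (1) is equivalent to (A1)–(A2), and that (2) is equivalent to (A1)–(A3). It also treats all nondecreasing sequences $m=o(n)$. For a density with finitely many intervals of monotonicity, the three conditions reduce to (A1) alone (Section 4).

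Several tools are borrowed. The separation of $S_n^0$ and $G_n$ is as in [10]. The study of a statistic through the effect of one added point comes from geometric probability [15]. Maximal functions and Efron–Stein type inequalities were used in [3, 8] to prove consistency of nearest neighbour entropy estimators.

## 2. Fluctuations of the m-spacing entropy estimator

A *window* is a nondecreasing sequence of positive integers $m=m(n)$ such that $h=h_n=m/n\to0$. A window is either eventually constant, and then we put $\Sigma^2=\Sigma^2(m)$, or tends to infinity, and then we put $\Sigma^2=0$. We take $n$ so large that $n>2m$. The letters $c,C$ stand for positive constants that may change from line to line.

Let $B$ have the beta distribution with parameters $(m,n-m)$, so that $\mathbf EB=h$. Define

$$\gamma(t)=\int_{(0,1)\setminus[t,1-t]}|g(u)|\,du,\qquad \Lambda(t)=\int_0^{1-t}\log\frac{Q(u+t)-Q(u)}t\,du .$$

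The next lemma controls the fluctuations in (4) without any smoothness of $p$.

**Lemma 1.** *Let $m$ be any window.*

(a) *Under* (A1), $\operatorname{Var}(L_n-G_n)=o(n)$ *and* $|\mathbf EL_n-nH(p)|\le n\mathbf E\gamma(B)=o(\sqrt{mn})$.

(b) *Under* (A1) *and* (A3), $\operatorname{Var}(S_n-S_n^0-G_n)=o(n)$.

(c) *Under* (A1), $N_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(p)+\Sigma^2)$ *and* $\mathbf EN_n^2\to\sigma^2(p)+\Sigma^2$.

(d) *Let $p$ be any density. If $(S_n-a_n)/\sqrt n=O_P(1)$ for some numbers $a_n$, then* (A1) *holds.*

**Theorem 2.** *Let $p$ be any density and $m$ any window. Then $\limsup n\operatorname{Var}\widehat H_m<\infty$ if and only if* (A1) *and* (A3) *hold. In that case*

$$\sqrt n(\widehat H_m-\mathbf E\widehat H_m)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(p)+\Sigma^2),\qquad n\operatorname{Var}\widehat H_m\to\sigma^2(p)+\Sigma^2,$$

*and*

$$\mathbf EZ_n=\sqrt n\,[\mathbf E\Lambda(B)-H(p)]+O(n^{-1/2}).\tag{5}$$

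**Proof.** Under (A1) and (A3), the two limits follow from parts (b) and (c) of Lemma 1. Formula (5) follows from (4) and Lemma 6(a).

Conversely, suppose that $\limsup n\operatorname{Var}\widehat H_m<\infty$. Then (A1) holds by Lemma 1(d). Fix $n$ with $\mathbf ES_n^2<\infty$ and condition on $X_1,\dots,X_{n-1}$. When $X_n$ exceeds all these points, $S_n$ equals a constant plus $\log(X_n-x)$, where $x$ is the $m$th largest of them. By Fubini's theorem, $\log(1+X_n)\mathbf 1\{X_n>0\}$ is square integrable. The left tail is handled in the same way. □

### 2.1. Auxiliary lemmas

We study the effect of adding $U=U_n$ to $U_1,\dots,U_{n-1}$, keeping the same $m=m(n)$ in both samples. Let $n_-$ and $n_+$ be the numbers of points to the left and to the right of $U$. Label the points as

$$\dots<v_{-1}<v_0=U<v_1<\dots,$$

and put $x_j=Q(v_j)$ and $I(k,l)=[v_{-k},v_l]$. The interval $I(k,l)$ exists when $0\le k\le n_-$ and $0\le l\le n_+$.

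For a function $f$ of intervals, let $\nabla f$ be the sum of $f$ over the cells of the full sample minus the sum over the cells of the first $n-1$ points. Adding $U$ creates the cells $I(k,l)$ with $k+l=m$. It destroys those with $k+l=m+1$ and $k,l\ge1$. Thus, for any existing $I(k_0,l_0)$ with $k_0+l_0=m$,

$$\begin{aligned}\nabla f=f(I(k_0,l_0))&-\sum_{k=k_0+1}^{m\wedge n_-}\big[f(I(k,m-k+1))-f(I(k,m-k))\big]\\&-\sum_{l=l_0+1}^{m\wedge n_+}\big[f(I(m-l+1,l))-f(I(m-l,l))\big].\end{aligned}\tag{6}$$

Write $D=\nabla f$ for $f(I)=\log Q[I]$, and $D^0=\nabla f$ for $f(I)=\log|I|$.

Let $\xi_j^\pm$ be the $j$th smallest fractional part of the numbers $\pm(U_i-U)$, $i<n$. These variables are jointly independent of $U$, and $|v_{\pm j}-U|=\xi^\pm_j$ for $1\le j\le n_\pm$. Put

$$\kappa=\max(1,\lfloor m/2\rfloor),\qquad \xi=\min(\xi_\kappa^+,\xi_\kappa^-),\qquad \zeta=\xi_m^++\xi_m^- .$$

By Lemma 5, both $\xi$ and $\zeta$ are of order $h$ in probability.

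Although $D$ contains up to $2m+1$ logarithms, it can be bounded on each side by a single one.

**Lemma 2.** *With the minima taken over the intervals that exist,*

$$\tfrac12\min\{Q[I(\kappa,0)],Q[I(0,\kappa)]\}\le e^{D}\le\min\{Q[I(m,0)],Q[I(0,m)]\}.$$

**Proof.** All brackets in (6) are nonnegative. Taking $(k_0,l_0)=(m,0)$ or $(0,m)$ gives the upper bound. At least one of these choices is available, since $n>2m$.

For $y<y'$, the ratio $(y'-z)/(y-z)$ increases with $z<y$. Hence the $k$th bracket of the first sum satisfies

$$\log\frac{x_{m-k+1}-x_{-k}}{x_{m-k}-x_{-k}}\le\log\frac{x_{m-k+1}-x_{-k_0}}{x_{m-k}-x_{-k_0}},\tag{7}$$

provided that $k_0\ge1$ or $k<m$. The right-hand sides telescope.

If $n_-<\kappa$, take $(k_0,l_0)=(0,m)$. The second sum in (6) is empty, and (7) gives $e^D\ge x_{m-n_-}-x_0\ge x_\kappa-x_0$. The case $n_+<\kappa$ is symmetric.

Now let $n_-,n_+\ge\kappa$ and $m\ge2$. We can choose $k_0,l_0\ge\kappa$. Put $s=x_0-x_{-k_0}$ and $t=x_{l_0}-x_0$. By (7), the first sum is at most $\log[(s+t)/s]$. By symmetry, the second is at most $\log[(s+t)/t]$. So

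$$e^D\ge \frac{st}{s+t}\ge\frac12\min(s,t).$$

For $m=1$ and $n_\pm\ge1$ we have exactly $e^D=st/(s+t)$, with $s=x_0-x_{-1}$ and $t=x_1-x_0$. □

**Lemma 3.** *For every density and every window, $D-D^0-g(U)=o_P(1)$. If $m\to\infty$, then also $D^0-\log h+1=o_P(1)$.*

**Proof.** Since $n_-$ is uniform on $\{0,\dots,n-1\}$, we have $n_\pm\ge m$ with probability tending to one. The variable $U$ is uniform, $Q$ is a.s. differentiable at $U$ with derivative $q=e^{g(U)}\in(0,\infty)$, and $\zeta=o_P(1)$. Therefore

$$x_j-x_0=q\,(v_j-U)(1+o_P(1))\quad\text{uniformly in }|j|\le m.\tag{8}$$

If $m$ is constant, $D-D^0$ is a sum of $m+1$ terms minus a sum of $m$ terms. By (8), each term equals $\log q+o_P(1)$, which proves the claim.

Let $m\to\infty$. By (8) and Lemma 5(b), $(x_j-x_0)/(qh)=j/m+o_P(1)$ uniformly in $|j|\le m$. Hence, uniformly in $1\le k\le m$,

$$\frac{x_{m-k}-x_{-k}}{qh}=1+o_P(1),\qquad \frac{x_{m-k+1}-x_{m-k}}{qh}=o_P(1).$$

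Formula (6) with $(k_0,l_0)=(0,m)$ now gives

$$\begin{aligned}D&=\log(x_m-x_0)-\sum_{k=1}^m\log\Big(1+\frac{x_{m-k+1}-x_{m-k}}{x_{m-k}-x_{-k}}\Big)\\&=\log(x_m-x_0)-(1+o_P(1))\frac{x_m-x_0}{qh}=\log h+g(U)-1+o_P(1).\end{aligned}$$

The uniform density gives the same formula for $D^0$, with $g=0$. □

### Proof of Lemma 1

We use the maximal operator $M$ and the inequalities (13) and (14) of the Appendix.

**(a)** Let

$$\Omega_t(u)=\sup\big\{|g-g(u)|_I:\ u\in I\subset(0,1),\ |I|\le t\big\}.$$

Then $\Omega_t\le2Mg$ a.e., and $Mg\in L^2$. By Lebesgue's differentiation theorem and dominated convergence, the bounded function $e(t)=\int_0^1\Omega_t^2$ tends to zero as $t\to0$.

Put $f(I)=g_I-g(U)$. By (6), $\nabla$ maps a constant to itself. Hence adding $U$ changes $L-G$ by $\nabla f$. Every interval in (6) contains $U$ and has length at most $\zeta$, so

$$|\nabla f|\le(2m+1)\,\Omega_\zeta(U).$$

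For large $m$ we need a better bound. Each bracket in (6) has the form

$$f(I\cup K)-f(I)=\frac1{|I\cup K|}\Big[\int_K(g-g(U))-|K|f(I)\Big],$$

where $K$ is adjacent to $I$ and $|I\cup K|\ge\xi$. The intervals $K$ that occur do not overlap and lie in $I(k_0,l_0)$. Summing over the brackets, we get

$$|\nabla f|\le(1+2\zeta/\xi)\,\Omega_\zeta(U).$$

Let $\Theta=\min(2m+1,1+2\zeta/\xi)$. By Lemma 5(b), $\Theta$ is bounded in $L^4$. Since $(\xi,\zeta)$ is independent of $U$,

$$\mathbf E(\nabla f)^2\le\mathbf E\,\Theta^2e(\zeta)\to0.$$

Also $|L_n|\le\sum_iMg(U_i)\in L^2$. Thus (13) yields $\operatorname{Var}(L_n-G_n)=o(n)$.

By Fubini's theorem, $\int_0^{1-t}g_{[u,u+t]}\,du$ is the integral of $g$ against a weight that takes values in $[0,1]$ and equals $1$ on $[t,1-t]$. Hence

$$\Big|\int_0^{1-t}g_{[u,u+t]}\,du-H(p)\Big|\le\gamma(t).\tag{9}$$

By the Cauchy–Schwarz inequality, $\gamma(t)=o(\sqrt t)$. The claim about $\mathbf EL_n$ now follows from Lemma 6.

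**(b)** We show that $(D-\log h)^2$ is uniformly integrable. Lemma 2 and (3) give

$$D-\log h\ge\log(\xi/2h)-Mg(U).$$

For an upper bound, let $K=I(0,m)$ if $n_+\ge m$, and $K=I(m,0)$ otherwise. Let $V$ be the endpoint of $K$ other than $U$. Let $\nu$ be the Lebesgue–Stieltjes measure of $\arctan Q$; its mass is at most $\pi$. For $z<y$,

$$y-z=\sqrt{(1+y^2)(1+z^2)}\,\sin(\arctan y-\arctan z).$$

Therefore $Q[K]\le e^{\rho(U)+\rho(V)}\nu(K)$, and Lemma 2 gives

$$D-\log h\le\log(\zeta/h)+\log^+M\nu(U)+\rho(U)+\rho(V).$$

By Lemma 5(a), $\log(\xi/h)$ and $\log(\zeta/h)$ are bounded in $L^4$. By (A1), (A3) and (14), the variables $Mg(U)$, $\log^+M\nu(U)$ and $\rho(U)$ are square integrable, and their laws do not depend on $n$.

It remains to treat $\rho(V)$. The rank of $U$ is uniform and independent of the order statistics. The rank of $V$ is a function of it that takes each value at most twice. So $\mathbf P\{V\in A\}\le2\mathbf P\{U\in A\}$ for every Borel set $A$, and $\rho^2(V)$ is uniformly integrable.

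Thus $(D-\log h)^2$ is uniformly integrable. So is $(D^0-\log h)^2$, as the special case of the uniform density. Lemma 3 now gives

$$\mathbf E[D-D^0-g(U)]^2\to0.$$

Since $S_n^0+L_n\le S_n\le2\sum_i\rho(U_i)$, we have $S_n\in L^2$, and (13) proves (b).

**(c)** If $m\to\infty$, then $\mathbf E(D^0-\log h+1)^2\to0$, by Lemma 3 and the uniform integrability just proved. So $\operatorname{Var}S_n^0=o(n)$ by (13), and (c) is the central limit theorem for $G_n$.

Let $m$ be constant and let $g^*$ be a step function. The function $u\mapsto\int_0^ue^{g^*}/\int_0^1e^{g^*}$ is the quantile function of a positive step density on $[0,1]$. The function $g$ of this density differs from $g^*$ by a constant. By Theorem 1 and part (b), assertion (c) holds with $g^*$ in place of $g$. Replacing $g$ by $g^*$ changes $N_n$ by at most $\|g-g^*\|_2$ in $L^2$, for every $n$. Letting $g^*\to g$ in $L^2$ proves (c).

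**(d)** Part (c) for the uniform density gives $\operatorname{Var}S_n^0=O(n)$. After changing $a_n$, we therefore have

$$Y_n=(S_n-S_n^0-a_n)/\sqrt n=O_P(1).$$

The variable $Y_n'=Y_n-(D-D^0)/\sqrt n$ depends only on $U_1,\dots,U_{n-1}$, and it is $O_P(1)$ by Lemma 3. Let $\varphi=\arctan$. Along a subsequence, $\mathbf E\varphi'(Y_n')\to\beta>0$. Define

$$T_n=\sqrt n\,[\varphi(Y_n)-\varphi(Y_n')],\qquad \psi_n(u)=\mathbf E[T_n\mid U=u].$$

The first inequality in (13), applied to $\varphi(Y_n)$, gives $\operatorname{Var}\psi_n(U)\le\pi^2/4$. Since $\varphi''$ is bounded, Lemma 3 gives

$$T_n-g(U)\varphi'(Y_n')=o_P(1).\tag{10}$$

For $r>2$, let $\mathbb G_r$ be the set of $u\in[1/r,1-1/r]$ such that

$$\frac1r\le\frac{Q(v)-Q(u)}{v-u}\le r\quad\text{whenever }0<|v-u|<\frac1r .$$

These sets increase to a set of full measure, and $|g|\le\log r$ a.e. on $\mathbb G_r$. On the event $\{U\in\mathbb G_r,\ \zeta<1/r\}$, Lemma 2 yields

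$$|T_n|\le|D-D^0|\le\log(2r\zeta/\xi).$$

By Lemma 5(a), the last variable is bounded in $L^4$, and

$$\mathbf E|T_n|\mathbf 1\{\zeta\ge1/r\}\le\pi\sqrt n\,\mathbf P\{\zeta\ge1/r\}\to0.$$

Hence the convergence in (10) holds in $L^1$ on $\{U\in\mathbb G_r\}$. Conditioning on $U$, we see that along the subsequence $\psi_n\to\beta g$ in $L^1(\mathbb G_r)$ for every $r$. A further subsequence converges a.e. on $(0,1)$. By Fatou's lemma,

$$\beta^2\iint[g(u)-g(v)]^2\,du\,dv\le2\sup_n\operatorname{Var}\psi_n(U)\le\pi^2/2 .$$

Thus $g\in L^2$. □

## 3. Controlling the Jensen term

We now show that the order of $R_n$ in probability determines the order of $J$, and conversely. No tail condition is assumed.

**Theorem 3.** *Assume* (A1), *and let $m$ be any window. Then*

$$J(t)=o(\sqrt t)\iff\mathbf ER_n=o(\sqrt{mn})\iff R_n=o_P(\sqrt{mn}).$$

*The same equivalences hold with $O$ and $O_P$ in place of $o$ and $o_P$.*

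Put $\Delta(I)=|I|\delta(I)$. If $I$ is the union of adjacent intervals $I'$ and $I''$, concavity of the logarithm gives $\Delta(I)\ge\Delta(I')+\Delta(I'')$. Since $\Delta\ge0$, it follows that

$$\Delta(I)\ge\sum_j\Delta(K_j)\quad\text{for non-overlapping intervals }K_j\subset I.\tag{11}$$

For small $t$, let $\omega(t)$ be the supremum of $\sum_j\Delta(K_j)$ over families of non-overlapping intervals of length $t$ contained in $[16t,1-16t]$. It is finite by (11).

**Lemma 4.** *Under the assumptions of Theorem 3, there is $c>0$ such that, for all large $n$ and all $t\in[h/8,h/4]$,*

$$\mathbf P\{R_n\ge cn\,\omega(t)\}\ge c .$$

**Proof.** We may assume that $\omega(t)>0$. Choose a family with $s=\sum_j\Delta(K_j)\ge\omega(t)/2$. Its members lie in $[2h,1-2h]$.

Let $\tau_j$ be the number of cells that contain $K_j$ and have length at most $2h$. A point is interior to at most $m$ cells, so $\tau_j\le m$. By Lemmas 6(a) and 5(c),

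$$\mathbf E\tau_j=n\,\mathbf E(B-t)_+\mathbf 1\{B\le2h\}\ge\frac m4\mathbf P\{h/2\le B\le2h\}\ge c_0m,$$

where $c_0>0$ depends only on the window. By (11),

$$R_n\ge\frac1{2h}\sum_j\tau_j\Delta(K_j)=\frac n2\,Y,\qquad Y=\sum_j\frac{\tau_j}m\Delta(K_j).$$

Here $0\le Y\le s$ and $\mathbf EY\ge c_0s$. Hence $\mathbf P\{Y\ge c_0s/2\}\ge c_0/2$, and we can take $c=c_0/8$. □

**Proof of Theorem 3.** We give the argument for $o$; the one for $O$ is the same. We shall use the bound

$$\delta([u,u+t])\le\rho(u)+\rho(u+t)+\log(1/t)+|g|_{[u,u+t]} .\tag{12}$$

Suppose that $J(t)=o(\sqrt t)$, and fix $t_0<1/2$ with $J(t_0)<\infty$. For $u<t_0/2$,

$$\delta([u,u+t_0])\ge\log[Q(t_0)-Q(u)]-C.$$

So $\rho$ is integrable near $0$, and likewise near $1$. By (12), $J$ is bounded outside every neighbourhood of zero. Lemma 6 gives

$$\mathbf ER_n=n\mathbf EJ(B)=o(n\sqrt h)=o(\sqrt{mn}).$$

By Markov's inequality, this in turn implies $R_n=o_P(\sqrt{mn})$.

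Now suppose that $R_n=o_P(n\sqrt h)$. By Lemma 4, $\omega(t)=o(\sqrt{h_n})$ uniformly in $t\in[h_n/8,h_n/4]$. Since $h_n\to0$ and $h_{n+1}\ge h_n/2$, these intervals cover all small $t>0$. Therefore $\omega(t)=o(\sqrt t)$.

Next we bound the tails of $Q$. For $K=[16t,17t]$,

$$\log Q[K]=\log t+g_K+\frac{\Delta(K)}t\le\frac{\|g\mathbf 1_K\|_2}{\sqrt t}+\frac{\omega(t)}t=o(t^{-1/2}).$$

So for each $\varepsilon>0$ there is $s_0\in(0,1/2)$ such that $Q(17s/16)-Q(s)\le\exp(\varepsilon/\sqrt s)$ for $s\le s_0$. Covering $[u,s_0]$ by $O(\log(1/u))$ intervals $[s,17s/16]$ with $u\le s\le s_0$, we get

$$Q(s_0)-Q(u)\le C\log(1/u)\exp(\varepsilon/\sqrt u).$$

Thus $\rho(u)=o(u^{-1/2})$ as $u\to0$. By symmetry, $\rho(1-u)=o(u^{-1/2})$.

Finally, split the integral defining $J(t)$. Grouping the points $u$ that are congruent modulo $t$, we obtain

$$\int_{16t}^{1-17t}\delta([u,u+t])\,du=\frac1t\int_{16t}^{1-17t}\Delta([u,u+t])\,du\le\omega(t).$$

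By (12), the remaining values of $u$ contribute at most

$$32t\log(1/t)+\int_{(0,1)\setminus[17t,1-17t]}(2\rho+|g|)=o(\sqrt t).\qquad\square$$

We can now give the complete characterization.

**Theorem 4.** *Let $p$ be any density with finite entropy.*

1. *Let $m$ be fixed. The following are equivalent:*
   - (A1) *and* (A2) *hold;*
   - *$\sigma^2(p)<\infty$ and $Z_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(p)+\Sigma^2(m))$;*
   - *$Z_n$ converges in law to some distribution with mean zero.*

   *Moreover, $Z_n=O_P(1)$ if and only if* (A1) *holds and $J(t)=O(\sqrt t)$.*

2. *Let $m$ be fixed. Then $\mathbf EZ_n^2\to\sigma^2(p)+\Sigma^2(m)<\infty$ if and only if* (A1), (A2) *and* (A3) *hold.*

3. *If $Z_n=O_P(1)$ for some window $m\to\infty$, then* (A1) *and* (A2) *hold. Conversely, under* (A1) *and* (A2) *there is a sequence $m^*(n)\to\infty$, depending on $p$, such that $Z_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(p))$ for every window $m\to\infty$ with $m\le m^*$ for large $n$.*

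4. *Let $m$ be any window. Then $\mathbf EZ_n^2\to\sigma^2(p)+\Sigma^2<\infty$ if and only if* (A1) *and* (A3) *hold and $\mathbf E\Lambda(B)-H(p)=o(n^{-1/2})$. In that case $Z_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(p)+\Sigma^2)$.*

**Proof.** By Lemma 1(d), $Z_n=O_P(1)$ implies (A1) for any window. So (A1) may be assumed throughout.

*Part 1.* Put $r_n=R_n/\sqrt n\ge0$. By (4) and Lemma 1(a),(c), we have $Z_n=N_n'+r_n$, where $N_n'\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(p)+\Sigma^2(m))$. Theorem 3 then gives the criterion for $Z_n=O_P(1)$, and shows that (A2) implies the Gaussian limit.

Suppose that $Z_n$ converges to a law with mean zero. Since $r_n\ge0$, this law stochastically dominates the limit law of $N_n'$. The two laws have the same mean, so they coincide. Hence

$$\mathbf E[\arctan(N_n'+r_n)-\arctan N_n']\to0 .$$

The expression in brackets is nonnegative and $N_n'=O_P(1)$, so $r_n=o_P(1)$. Theorem 3 gives (A2).

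*Part 4.* This follows from Theorem 2 and the identity $\mathbf EZ_n^2=n\operatorname{Var}\widehat H_m+(\mathbf EZ_n)^2$.

*Part 2.* Necessity follows from parts 4 and 1. Under (A1)–(A3), formula (4), Lemma 1(a) and Theorem 3 give $\mathbf EZ_n\to0$. Theorem 2 then gives the limit of $\mathbf EZ_n^2$.

*Part 3.* If $Z_n=O_P(1)$ and $m\to\infty$, then (4) and Lemma 1(a),(c) give

$$R_n=O_P(\sqrt n)+o(\sqrt{mn})=o_P(\sqrt{mn}).$$

So (A2) holds by Theorem 3.

Conversely, assume (A2). Apply Lemma 6(b) to $J+\gamma$, and let $\eta$ be the resulting function. By (4) and Lemma 1(a), for every window,

$$\mathbf E|Z_n-N_n|\le\sqrt n\,\mathbf E(J+\gamma)(B)+o(1)\le\sqrt m\,\eta(m/n)+o(1).$$

This tends to zero if $m\le m^*(n)=\min\{\sqrt n,\,1/\eta(n^{-1/2})\}$. Lemma 1(c) completes the proof. □

## 4. Examples

**1. Piecewise monotone densities.** Suppose that finitely many points split the line into open intervals on each of which $p$ is monotone. The density may vanish, jump or be unbounded. We show that (A1) implies (A2) and (A3). Consequently, *for these densities and fixed $m$, relations* (1) *and* (2) *hold if and only if $\sigma^2(p)<\infty$.*

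In each tail, monotonicity and integrability give $p(x)\le C/|x|$. So (A1) implies (A3).

There are points $0=u_0<\dots<u_k=1$ such that, on each $(u_{j-1},u_j)$, the function $g$ is monotone and $Q$ is locally absolutely continuous. If $[u,u+t]$ lies in one such piece, then

$$\delta([u,u+t])\le|g(u+t)-g(u)|.$$

By monotonicity, the integral of this bound in $u$ telescopes to integrals of $g$ over two end strips of length $t$. If $[u,u+t]$ contains an interior point $u_j$, we use (12), in which $\rho$ is then bounded. Hence, for small $t$,

$$J(t)+\gamma(t)\le Ct\log(1/t)+C\int_{A_t}|g|,$$

where $A_t$ is the $t$-neighbourhood of $\{u_0,\dots,u_k\}$ in $(0,1)$. The Cauchy–Schwarz inequality gives (A2).

For instance, $p(x)=\alpha x^{-1}(\log x)^{-1-\alpha}$, $x>e$, satisfies (1) and (2) exactly when $\alpha>2$. This density has no moment of positive order, so it is not covered by [10].

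Suppose now that a piecewise monotone density also satisfies $\mathbf Ep^{\pm\varepsilon}(X_1)<\infty$ for some $\varepsilon>0$. This is true for the Gaussian, Cauchy, gamma and beta laws. Jensen's inequality gives $\int_{A_t}|g|\le Ct\log(1/t)$ for small $t$. By (9),

$$|\Lambda(t)-H(p)|\le J(t)+\gamma(t)\le Ct\log(e/t),\qquad 0<t<1.$$

The last function is concave, so $|\mathbf E\Lambda(B)-H(p)|\le Ch\log(e/h)$. By Theorem 4,

$$Z_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(p))\quad\text{and}\quad\mathbf EZ_n^2\to\sigma^2(p)$$

for every window with $m\to\infty$ and $m=o(\sqrt n/\log n)$.

This range cannot be enlarged in general. For the standard exponential density, $H(p)=1$ and

$$\Lambda(t)=-\int_t^1\log s\,ds+t\int_t^1\log\frac{-\log(1-y)}{y}\,\frac{dy}{y^2}=1-\frac t2\log\frac1t+O(t).$$

Since $\mathbf EB\log(1/B)=h[\Psi(n+1)-\Psi(m+1)]$, we get $\mathbf E\Lambda(B)-1\sim-\frac h2\log\frac1h$. This is $o(n^{-1/2})$ only if $m=o(\sqrt n/\log n)$.

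**2. Rough densities.** Let $p$ be bounded away from zero and infinity on $[0,1]$, and zero elsewhere. Then (A1) and (A3) hold. Put

$$w(s)=\int[p(x+s)-p(x)]^2dx,\qquad \bar w(t)=\frac1t\int_0^tw(s)\,ds.$$

We show that *for fixed $m$, relations* (1) *and* (2) *hold if and only if $w(s)=o(\sqrt s)$.*

Here $Q$ is bi-Lipschitz. By Taylor's formula for the logarithm, $\delta(I)$ is comparable to the variance of $Q'$ over $I$. Thus

$$\delta(I)\asymp\frac1{|I|^2}\iint_{I\times I}[p(Q(u))-p(Q(v))]^2\,du\,dv .$$

Consider the set of $a\in(0,1-t)$ for which $u,v\in[a,a+t]$. Its measure is at most $t\,\mathbf 1\{|u-v|\le t\}$. It is at least $t/2$ when $|u-v|\le t/2$ and $u\in[2t,1-2t]$. Integrating in $a$ and changing variables, we find

$$c\,\bar w(ct)-Ct\le J(t)\le C\,\bar w(Ct).$$

Averaging the inequality $w(t)\le2w(s)+2w(t-s)$ over $s\in(0,t)$ gives $w(t)\le4\bar w(t)$. So $J(t)=o(\sqrt t)$ if and only if $w(t)=o(\sqrt t)$, and the same holds with $O$.

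In particular, any Hölder exponent above $1/4$ suffices. The exponent $1/4$ is also the minimax threshold for root-$n$ estimation of integral functionals [4].

To see what happens at the threshold, take a bounded sequence $b_k$, a small $c>0$, and

$$p(x)=1+c\sum_{k\ge1}b_k2^{-k/4}\cos(2\pi2^kx),\qquad 0\le x\le1.$$

Parseval's identity gives

$$w(s)=2c^2\sum_kb_k^22^{-k/2}\sin^2(\pi2^ks)+O(s).$$

This is always $O(\sqrt s)$, and it is $o(\sqrt s)$ exactly when $b_k\to0$. For $b_k\equiv1$ and fixed $m$, the sequence $Z_n$ is therefore bounded in probability but has no centered limit law. For the same density and any window $m\to\infty$, it is not bounded in probability.

**3. A Gaussian limit with infinite risk.** Conditions (A1) and (A2) do not imply (A3). We adapt an example of [8]. Let $p$ be the indicator of

$$\bigcup_{k\ge1}[y_k,y_k+2^{-k}],\qquad y_k=k+\exp(2^{k/2}/\sqrt k).$$

Then $g=0$, while $\mathbf E\log^2X_1\ge\sum_k1/k=\infty$.

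We have $\delta([u,u+t])=0$ unless the interval contains a jump point $1-2^{-k}$ of $Q$. The set of $u$ for which $k$ is the largest such index has measure at most $\min(t,2^{-k})$. Hence

$$J(t)\le\sum_k\min(t,2^{-k})\log\frac{y_{k+1}+1}t=O\Big(\sqrt{t/\log(1/t)}\Big).$$

So (1) holds for every fixed $m$. On the other hand, the proof of Theorem 2 shows that $\mathbf EZ_n^2=\infty$.

## 5. Appendix

We first state the classical inequalities used above. Let $T$ be a square integrable symmetric function of $U_1,\dots,U_n$, and let $T'$ be any function of $U_1,\dots,U_{n-1}$. Then

$$n\operatorname{Var}\mathbf E[T\mid U_n]\le\operatorname{Var}T\le n\,\mathbf E(T-T')^2.\tag{13}$$

The first inequality is Bessel's inequality for the orthogonal projections $\mathbf E[T\mid U_i]-\mathbf ET$. The second is the Efron–Stein inequality [9].

For a finite measure $\nu$ on $(0,1)$, let $M\nu(u)=\sup_{I\ni u}\nu(I)/|I|$. For a function $f$, let $Mf(u)=\sup_{I\ni u}|f|_I$. The Hardy–Littlewood inequalities [18] state that

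$$\|Mf\|_2\le C\|f\|_2,\qquad \mathbf P\{M\nu(U_1)>\lambda\}\le C\nu((0,1))/\lambda.\tag{14}$$

**Lemma 5.** *Let $m$ be a window.*

(a) *The variables $\log(\xi/h)$ and $\log(\zeta/h)$ are bounded in $L^4$. For fixed $s>0$, the probability $\mathbf P\{\zeta\ge s\}$ is exponentially small in $n$.*

(b) *If $m\to\infty$, then $\limsup\mathbf E(\zeta/\xi)^4<\infty$ and $\max_{j\le m}|\xi_j^\pm-j/n|=o_P(h)$.*

(c) $\liminf\mathbf P\{h/2\le B\le2h\}>0$.

**Proof.** Each of the vectors $(\xi_j^+)$ and $(\xi_j^-)$ is distributed as the order statistics of $n-1$ uniform variables. So, for real $r$ and integers $j>-r$ with $1\le j<n$,

$$\mathbf E(\xi_j^\pm)^r=\frac{\Gamma(j+r)\Gamma(n)}{\Gamma(j)\Gamma(n+r)}\le C_r(j/n)^r .$$

Note that $m/3\le\kappa\le m$, that $\xi\le\zeta$, and that $\log^4x\le C(x+x^{-1/2})$. Taking $r=1$ and $r=-1/2$ gives the moment bounds in (a). Taking $r=\pm8$ and using the Cauchy–Schwarz inequality gives the moment bound in (b).

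For $s<2$, the event $\xi_m^\pm\ge s/2$ means that a binomial variable with parameters $(n-1,s/2)$ is less than $m=o(n)$. Its probability is exponentially small by Hoeffding's inequality.

By Pyke's representation [16], $(\xi_j^+)_j$ has the law of $\big((e_1+\dots+e_j)/(e_1+\dots+e_n)\big)_j$, where the $e_i$ are independent standard exponential variables. The strong law of large numbers gives the second claim in (b). Finally, $B$ has the law of $\xi_m^+$. Hence $B/h$ tends in law to $1$ if $m\to\infty$, and to $(e_1+\dots+e_m)/m$ if $m$ is constant. This proves (c). □

**Lemma 6.** (a) *For a measurable function $f$ of intervals that is nonnegative or satisfies $\mathbf E\sum_i|f(I_i)|<\infty$,*

$$\mathbf E\sum_{i=1}^{n-m}f(I_i)=n\,\mathbf E\int_0^{1-B}f([u,u+B])\,du .$$

(b) *Let $\phi\ge0$ be a function on $(0,1)$ that is bounded outside every neighbourhood of zero. If $\phi(t)=O(\sqrt t)$, then $\mathbf E\phi(B)\le C\sqrt h$. If $\phi(t)=o(\sqrt t)$, then $\mathbf E\phi(B)\le\sqrt h\,\eta(h)$, where $\eta$ is nondecreasing, depends only on $\phi$, and satisfies $\eta(0+)=0$.*

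**Proof.** Two sample points at $u$ and $u+t$ bound a cell exactly when $m-1$ of the other $n-2$ points lie between them. The intensity of cells in the coordinates $(u,t)$ is therefore

$$n(n-1)\binom{n-2}{m-1}t^{m-1}(1-t)^{n-m-1},\qquad 0<u<1-t .$$

This is $n$ times the density of $B$, which proves (a).

For (b), put $\varepsilon_s=\sup_{t\le s}\phi(t)/\sqrt t$ and $C_s=\sup_{t>s}\phi(t)/t$. Then $\phi(t)\le\varepsilon_s\sqrt t+C_st$. Since $\mathbf EB=h$ and $\mathbf E\sqrt B\le\sqrt h$, both claims follow with $\eta(h)=\inf_s(\varepsilon_s+C_s\sqrt h)$. □
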